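\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\setlist{nolistsep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\near}{\mathrm{near}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\myparab}[1]{\medskip\noindent\textbf{#1} }

\title{A Near-Logarithmic Approximation for\\ the Diffusion of Networking Technologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the technology diffusion problem of Goldberg and Liu, a node of a connected graph adopts a new protocol once adoption would place it in a connected component of adopters at least as large as its threshold. The goal is to find a smallest set of early adopters that leads every node to adopt. For a graph with $n$ nodes, diameter $r$ and $\ell$ distinct thresholds, Goldberg and Liu gave an $O(r\ell\log n)$-approximation. K\"onemann, Sadeghian and Sanit\`a improved the ratio to $O(\min\{r,\ell\}\log n)$, which can still be polynomial in $n$.

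We give a deterministic polynomial time algorithm with ratio $O(\log n\cdot\min\{\log 2\ell,\log\log n\})$. This is $O(\log n\log\log n)$ for all $r$ and $\ell$, and so is within a factor $O(\log\log n)$ of the known hardness bound. The main step decomposes an optimal solution into a short skeleton, which can be traced while remembering only two of its points, and clusters that hang from it. Combined with a recent search lemma of Belgi and Nutov, this decomposition makes two logarithmic losses add instead of multiply.

\myparab{Keywords.} Approximation algorithms, technology diffusion, Steiner trees with quotas, cutting planes.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many network upgrades, such as secure routing or IPv6, benefit two parties only if the whole route between them has been upgraded. The incentive to upgrade therefore depends on how many other adopters one could reach, and a sponsor who pays a few well-placed nodes may set off a cascade. Goldberg and Liu~\cite{GL} turned the choice of these nodes into an optimization problem and gave the first approximation algorithm for it. Their guarantee, and the later one of K\"onemann, Sadeghian and Sanit\`a~\cite{KSS}, deteriorate when the network has a large diameter and many different thresholds. We show that neither feature is an obstacle to a nearly logarithmic ratio.

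\myparab{Model.} The input is a connected undirected graph $G=(V,E)$ with $n=|V|\ge4$ and a threshold function $\theta:V\to\{2,\dots,n\}$. At the start, the nodes of a \emph{seedset} $S$ are active. An inactive node $u$ becomes active, and stays so, if its component in the subgraph induced by $u$ and the active nodes has at least $\theta(u)$ nodes. The seedset is \emph{feasible} if all nodes end up active. The \emph{technology diffusion problem} is the following.
\begin{quote}\em
Find a feasible seedset with as few nodes as possible.
\end{quote}
We write $\opt$ for the minimum size, $r$ for the diameter of $G$, and $\ell$ for the number of values taken by $\theta$. Logarithms are binary.

\subsection{Our results}

\begin{theorem}[Main result]\label{thm:main}
There is a deterministic polynomial time algorithm that, for every technology diffusion instance $\{G,\theta\}$ with $n$ nodes and $\ell$ distinct thresholds, returns a feasible seedset of size
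\[
O\bigl(\log n\cdot\min\{\log 2\ell,\ \log\log n\}\cdot\opt\bigr).
\]
\end{theorem}

\myparab{Relationship to earlier algorithms.} Goldberg and Liu~\cite{GL} obtained the ratio $O(r\ell\log n)$ by randomized rounding. K\"onemann et al.~\cite{KSS} related the problem to node-weighted Steiner trees with a quota and obtained $O(\min\{r,\ell\}\log n)$. This is the best published polynomial time ratio for general graphs that we know of. Efsandiari et al.~\cite{EHK} stated the question of whether the dependence on $r$ and $\ell$ can be avoided, and gave an $O(\log\ell)$-approximation for spiders, that is, trees with at most one node of degree above two. Theorem~\ref{thm:main} gives a ratio independent of both parameters on all graphs. The bound of~\cite{KSS} can be better than ours only when $r=o(\log\log n)$, and one may of course run both algorithms.

\myparab{Quality of approximation.} By a reduction from Set Cover, no polynomial time algorithm has ratio $o(\log n)$ unless NP has quasi-polynomial time algorithms~\cite{GL}. The remaining gap is thus $O(\log\log n)$, and we do not close it. For the Internet, Goldberg and Liu argue that $r$ and $\ell$ are both $O(\log n)$. In that regime the ratios of~\cite{GL}, of~\cite{KSS} and of this paper are $O(\log^3n)$, $O(\log^2n)$ and $O(\log n\log\log n)$. Our running time is a polynomial of very high degree, and we make no claim of practicality.

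\myparab{Techniques and their sources.} A seedset must meet one size quota for each threshold. We first show how to obtain a constant share of a weighted sum of quotas with $O(\opt\log n)$ seeds. For this we use the history search lemma from a recent preprint of Belgi and Nutov~\cite{BN}, who in turn credit Hajiaghayi and Yun with the exchange operation behind it. We quote it as Lemma~\ref{lem:history}, and our potential argument is modeled on theirs. That search explores walks. An optimal seedset is instead a tree whose branches become usable at different times, and doubling its edges does not give a valid walk. Our main contribution is a decomposition of this tree (Lemma~\ref{lem:structure}) to which the search does apply.

Repeating this step until all quotas are served would cost a second logarithm. Our other contribution (Lemma~\ref{lem:thin}) shows that $O(\log\log n)$ of the repetitions, plus cheap repairs, are enough. It is similar in spirit to quasi-uniform sampling~\cite{Var} and its use in scheduling~\cite{BP}.

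Finally, we pass from a constant share of each quota to the full quota by the round-or-cut method of Carr et al.~\cite{CFLP}. The underlying observation, that a stalled purchase reveals nodes of the optimum, appears for covering Steiner trees in~\cite[Proposition~5]{BN}. Other borrowed tools are credited where they are used.

\myparab{Organization.} Section~\ref{sec:lp} restates the problem in terms of quotas and gives a linear program. Section~\ref{sec:round} presents the rounding algorithm and its analysis. Three supporting lemmas are proved in Appendices~\ref{apx:heavy} and~\ref{apx:missing}.

\section{Quotas \& formulating the LP}\label{sec:lp}

Let $[n]=\{1,\dots,n\}$, whose elements we call \emph{times}. Put $L=\lceil\log n\rceil+1$ and $\mu=\min\{\log2\ell,\log\log n\}$.

\myparab{Quotas.} Fix a \emph{root} $\rho\in V$. For $S\subseteq V$ and $t\in[n]$, let $R_t(S)$ be the node set of the component of $\rho$ in the subgraph induced by $\{\rho\}\cup S\cup\{v:\theta(v)\le t\}$. Let $\mathcal C=\{\theta(v)-1:v\in V\}$, a set of $\ell$ times. Call $S$ \emph{sufficient} if $|R_t(S)|\ge t$ for every $t\in\mathcal C$.

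\begin{lemma}\label{lem:quota}
If $S$ is sufficient, then $S\cup\{\rho\}$ is feasible. For some root there is a sufficient set of size at most $2\,\opt$.
\end{lemma}
\begin{proof}
Run the process from $S\cup\{\rho\}$ to its end, and let $K$ be the active component of $\rho$. Suppose $K\ne V$. The neighbors of $K$ outside $K$ are inactive, so none is a seed. Let $v$ be one of least threshold, and let $t=\theta(v)-1$. Then $R_t(S)\subseteq K$, so $|K|\ge\theta(v)-1$ and $v$ activates. This is a contradiction.

For the second part we use~\cite[Lemma~2.1]{GL}: the nodes can be ordered $v_1,\dots,v_n$ so that every prefix induces a connected subgraph and $O=\{v_i:\theta(v_i)>i\}$ has at most $2\,\opt$ nodes. With $\rho=v_1$ we have $v_1,\dots,v_t\in R_t(O)$ for all $t$.
\end{proof}

We try every root $\rho$ and every budget $B\in[n]$, and keep the smallest feasible result. It is therefore enough to find a sufficient set of size $O(BL\mu)$ whenever one of size at most $B$ exists.

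\myparab{Shortcut graphs.} The following notation is relative to a set $A$ of nodes that have already been bought. The nodes of $F_t=A\cup\{\rho\}\cup\{v:\theta(v)\le t\}$ are \emph{free} at time $t$. Let $G_t$ be the graph on $V$ in which two distinct nodes are adjacent if $G$ has a path between them with all interior nodes in $F_t$. Let $N_t(u)$ be the node set of the component of $u$ in $G[F_t\cup\{u\}]$, and let $N_t(Y)=\bigcup_{u\in Y}N_t(u)$. Put $H_t=N_t(\rho)=R_t(A)$. We use three facts.
\begin{enumerate}[label=(F\arabic*)]
\item $G_t$ and $N_t(u)$ grow with $t$, and $G_n$ is complete.
\item If $u\ne u'$ and $N_t(u)$ meets $N_t(u')$, then $u$ and $u'$ are adjacent in $G_t$.
\item $R_t(A\cup S)=N_t(K)$, where $K$ is the component of $\rho$ in $G_t[S\cup\{\rho\}]$.
\end{enumerate}
The first is immediate. For (F2), note that $N_t(u)\cup N_t(u')$ is a connected subset of $F_t\cup\{u,u'\}$. For (F3), split a path from $\rho$ in $G[F_t\cup S]$ at its nodes in $S$; conversely, expand each edge of $G_t$ into a path.

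\myparab{LP encoding.} Take $A=\emptyset$. The variable $x_u$ indicates that $u$ is a seed, and $y_{v,t}$, for $t\in\mathcal C$, indicates that $v$ is reached at time $t$. The constraints are
\begin{equation}\label{eq:lp}
\begin{gathered}
0\le x,y\le1,\qquad \sum_{u\in V}x_u\le B,\\
\sum_{u\in K}x_u\ge y_{v,t}\quad\text{whenever $K\subseteq V\setminus F_t$ meets every $\rho$--$v$ path of $G$.}
\end{gathered}
\end{equation}
The set $K$ may contain $v$. The constraints can be separated by minimum cut computations. Every $O$ with $|O|\le B$ gives a solution $(x^O,y^O)$, in which $x^O$ is the indicator of $O$ and $y^O_{v,t}$ is the indicator of $v\in R_t(O)$. The quotas will enter through cuts that we add later.

We use a fractional solution only to decide which nodes must certainly be reached.

\begin{lemma}[Heavy pairs]\label{lem:heavy}
Given a solution $(x,y)$ of \eqref{eq:lp}, one can find in polynomial time a set $A_0$ of size $O(BL)$ such that $v\in R_t(A_0)$ whenever $y_{v,t}\ge1/2$.
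\end{lemma}

The proof is in Appendix~\ref{apx:heavy}.

\section{Rounding algorithm}\label{sec:round}

Relative to a bought set $A$, the \emph{gain} of $S$ at time $t$ is
\[
g_t(S)=|R_t(A\cup S)\setminus R_t(A)|.
\]
Suppose that each time $t$ in a set $T\subseteq\mathcal C$ has a \emph{demand} $D_t\in[n]$ and a \emph{weight} $w_t>0$. For a nonnegative vector $f=(f_t)$ we write
\[
\val(f)=\sum_{t\in T}w_t\min\{1,f_t/D_t\},\qquad W=\sum_{t\in T}w_t .
\]
Most of the work goes into the next proposition. It either meets a constant share of every demand, or shows that small sets fall well short of the demands on average.

\begin{proposition}\label{prop:augment}
There are a constant $\gamma>0$ and a deterministic polynomial time algorithm that, given $\rho$, $B$, $A$, a nonempty $T\subseteq\mathcal C$ and demands $(D_t)_{t\in T}$, returns one of the following:
\begin{enumerate}[label=(\alph*)]
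\item a set $S$ of size $O(BL\mu)$ with $g_t(S)\ge\gamma D_t$ for all $t\in T$;
\item positive integer weights $w_t\le n^{O(1)}$ such that $\val(g(O))\le W/4$ for every $O\subseteq V$ with $|O|\le B$.
\end{enumerate}
\end{proposition}

We first derive the main theorem. Section~\ref{sec:schedules} then reduces the proposition to two lemmas, which are proved in Sections~\ref{sec:weighted} and~\ref{sec:thin}.

\subsection{Completing the quotas via cutting planes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We describe a procedure that takes a rational point $(x,y)$. It returns either a sufficient set of size $O(BL\mu)$, or an inequality that $(x,y)$ violates and that $(x^O,y^O)$ satisfies for every sufficient $O$ with $|O|\le B$. If $(x,y)$ violates \eqref{eq:lp}, we return a violated constraint. Otherwise we proceed in two steps.

\myparab{Step 1. Try to round.} Compute $A_0$ by Lemma~\ref{lem:heavy}, fix $D_t=t-|R_t(A_0)|$, and set $A=A_0$. While $T=\{t\in\mathcal C:|R_t(A)|<t\}$ is nonempty, apply Proposition~\ref{prop:augment} to $A$, $T$ and these fixed demands, which are positive on $T$. In case (a), add $S$ to $A$. Each addition raises $|R_t(A)|$ by at least $\gamma D_t$ for all $t\in T$. So unless case (b) occurs, $A$ is sufficient after at most $\lceil1/\gamma\rceil$ additions, and it has size $O(BL\mu)$.

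\myparab{Step 2. Otherwise, cut.} Suppose that case (b) occurs. For $t\in T$ let $X_t=R_t(A)\setminus R_t(A_0)$, so that $|X_t|<D_t$. A sufficient set $O$ satisfies
\[
t\le|R_t(O)|\le|R_t(A_0)|+|R_t(O)\cap X_t|+g_t(O).
\]
Hence $|R_t(O)\cap X_t|/D_t\ge1-\min\{1,g_t(O)/D_t\}$. If also $|O|\le B$, then (b) shows that $y^O$ satisfies
\begin{equation}\label{eq:cut}
\sum_{t\in T}\frac{w_t}{D_t}\sum_{v\in X_t}y_{v,t}\ \ge\ \frac{3W}{4}.
\end{equation}
At the given point, $y_{v,t}<1/2$ for all $v\in X_t$ by the choice of $A_0$. The left side is then at most $W/2$, so we return \eqref{eq:cut}.

\medskip
All the returned inequalities have encoding length polynomial in $n$. Use the procedure as the separation routine of the ellipsoid method~\cite{GLS}. After polynomially many calls, either some call has returned a sufficient set, or the method certifies that the inequalities have no common solution. The latter cannot happen if a sufficient set of size at most $B$ exists. Lemma~\ref{lem:quota} completes the proof.
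\end{proof}

\subsection{Near gains and schedules}\label{sec:schedules}

For the rest of Section~\ref{sec:round} we fix $\rho,B,A,T$ and the demands. The objects $G_t$, $N_t$ and $H_t$ are taken relative to $A$.

We use two lower bounds on the gain. The first counts only seeds that are adjacent to the root:
\[
\near_t(S)=\bigl|N_t(\{u\in S:u\text{ is adjacent to }\rho\text{ in }G_t\})\setminus H_t\bigr| .
\]
The second allows distant seeds, but credits a seed only with the nodes that it reaches at a recorded time.

\begin{definition}[Schedule]
For $P\subseteq V\times[n]$, let $V(P)$ be the set of nodes that occur in $P$. We call $P$ a \emph{schedule} if, for each $(u,s)\in P$, the node $u$ lies in the component of $\rho$ in $G_s[V(P)\cup\{\rho\}]$. Its \emph{coverage} at time $t$ is
\[
C_t(P)=\bigcup_{(u,s)\in P,\ s\le t}N_s(u)\setminus H_t,\qquad \cov_t(P)=|C_t(P)|.
\]
\end{definition}

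A union of schedules is a schedule. By (F1) and (F3), $\near_t(S)\le g_t(S)$ and $\cov_t(P)\le g_t(V(P))$.

\begin{lemma}[Weighted coverage]\label{lem:weighted}
Suppose that each $w_t$ is an integer multiple of $D_t$ and is at least $n$. In time polynomial in $n$ and $W$ one can do one of the following:
\begin{enumerate}[label=(\roman*)]
\item find $S$ with $|S|\le B$ and $\val(\near(S))\ge W/768$;
\item find a schedule $P$ with $|P|=O(BL)$ and $\val(\cov(P))\ge W/768$;
\item correctly report that $\val(g(O))\le W/4$ whenever $|O|\le B$.
\end{enumerate}
\end{lemma}

We can afford logarithmically many outputs of type (i). Outputs of type (ii) are larger, but most of them can be thrown away.

\begin{lemma}[Thinning]\label{lem:thin}
Fix a constant $\phi>0$. Let $P_1,\dots,P_m$ be schedules of size at most $\kappa$, where $1\le m=O(L)$. Let $T'\subseteq[n]$, and let $d_t\in[n]$ for $t\in T'$. Suppose that each $t\in T'$ has $\cov_t(P_i)\ge d_t$ for at least $\phi m$ indices $i$. Then one can find in polynomial time a set $S$ of size $O(\kappa\log L)$ with $g_t(S)\ge d_t/16$ for all $t\in T'$.
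\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:augment}]
We use multiplicative weights. Let $\beta=1/1536$ and $M=\lceil(4/\beta)\log2\ell\rceil$. Start with $w_t=2^MD_t\lceil n/D_t\rceil$. These weights lie in $[2^Mn,2^{M+1}n]$ and are polynomially bounded.

In each of $M$ rounds apply Lemma~\ref{lem:weighted}. In case (iii), return the current weights as outcome (b). Otherwise, say that the output \emph{serves} $t$ if $\near_t(S)\ge\beta D_t$ in case (i), or if $\cov_t(P)\ge\beta D_t$ in case (ii). Halve the weights of the served times. The hypotheses of the lemma remain true throughout.

The output has value at least $2\beta W$, and the unserved times contribute at most $\beta W$. So the served times have weight at least $\beta W$, and each round multiplies $W$ by at most $1-\beta/2$. If $t$ is served in $k$ rounds, then
\[
2^{-k}\le2\ell\,(1-\beta/2)^M\le2\ell\cdot2^{-\beta M/2},
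\]
which gives $k\ge\beta M/4$.

Buy all outputs of type (i). They contain at most $MB=O(BL)$ nodes. Let $T'$ be the set of times in $T$ that none of them serves. If $T'$ is empty, we are done. Otherwise each $t\in T'$ is served by at least $\beta M/4$ of the at most $M$ schedules. Buying all the schedules costs $O(BL\log2\ell)$. Alternatively, Lemma~\ref{lem:thin} with $\phi=\beta/4$ and $d_t=\lceil\beta D_t\rceil$ gives a set of size $O(BL\log\log n)$. The smaller of the two yields outcome (a) with $\gamma=\beta/16$.
\end{proof}

\subsection{Weighted coverage via a two-pebble search}\label{sec:weighted}

\subsubsection{The tree of a seedset}\label{sec:tree}

Let $S\subseteq V\setminus\{\rho\}$. For $u\in S$, let $\tau(u)$ be the first time at which $u$ lies in the component of $\rho$ in $G_t[S\cup\{\rho\}]$. Let $e(u)$ be the first time at which $u$ is adjacent to $\rho$ in $G_t$. Put $\tau(\rho)=e(\rho)=1$. Then $\tau(u)\le e(u)\le n$, and (F1) and (F2) give
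\begin{equation}\label{eq:fresh}
N_s(u)\cap H_t=\emptyset\qquad\text{whenever }s\le t<e(u).
\end{equation}
Grow a spanning tree of the component of $\rho$ as $t$ increases. The result is a tree on $S\cup\{\rho\}$, rooted at $\rho$, which we call the \emph{tree of $S$}. In it $\tau$ is nondecreasing away from the root, and the edge from $u$ to its parent belongs to $G_{\tau(u)}$.

\subsubsection{Skeletons and clusters}

Say that a pair $(u',s')$ \emph{follows from} $(u,s)$ if $s'\ge s$ and $u'$ is equal to $u$ or adjacent to $u$ in $G_{s'}$. A schedule remains a schedule if we add a pair that follows from one of its pairs or from $(\rho,1)$.

A \emph{position} places two pebbles on pairs in $V\times[n]$. In the initial position both are on $(\rho,1)$. A \emph{move} transfers one pebble to a pair that follows from $(\rho,1)$ or from one of the two currently pebbled pairs. A \emph{skeleton} is a sequence of moves from the initial position. The pairs that it visits form a schedule, and there are only $n^4$ positions.

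A \emph{cluster} is a triple $(p,s,Y)$ with $p\in Y\subseteq V$ and $G_s[Y]$ connected. It \emph{hangs from} a position if a pebble is on $(p,b)$ for some $b\le s$. If a cluster hangs from a position of a skeleton, then adding $Y\times\{s\}$ to the visited pairs again gives a schedule.

The next lemma accounts for a constant share of the gain that $\near_t$ misses. The important point is that only the clusters pay a logarithmic overhead, while the skeleton has linear length.

\begin{lemma}[Decomposition]\label{lem:structure}
Let $|O|\le B$. There are a skeleton with at most $2B$ moves and a list of clusters $(p_q,s_q,Y_q)$, each hanging from some position of the skeleton, with the following properties. Each cluster comes with a nonempty set $Z_q\subseteq N_{s_q}(Y_q)$ and an interval of times $I_q$ that begins at $s_q$, and:
\begin{enumerate}
\item $|Y_q|\le B$ for all $q$, and $\sum_q|Y_q|\le5BL$;
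\item for every $t$, the sets $Z_q$ with $t\in I_q$ are disjoint from each other and from $H_t$, and their total size is at least $(g_t(O)-\near_t(O))/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\rho\notin O$. Consider the tree of $O$. Let $a(u)$ be the minimum of $e$ over the subtree rooted at $u$. Then $a$ is nondecreasing away from the root, $a(\rho)=1$, and $\tau(u)\le a(u)\le e(u)$.

Split $O$ into heavy paths~\cite{ST} by joining each non-leaf node of $O$ to a child with a largest subtree. Call the top node of each path a \emph{head}. All children of $\rho$ are heads, and a path from the root meets at most $1+\log B\le L$ heads. For $u\in O$, let $p$ be the parent of the head of its heavy path, and put
\[
\alpha(u)=a(p),\qquad b(u)=\max\{\tau(u),\alpha(u)\}.
\]

\myparab{The skeleton.} The first pebble visits $(u,a(u))$ for every $u\in O$, as follows. If $a(u)=e(u)$, this pair follows from $(\rho,1)$. Otherwise let $u$ select a child $c$ with $a(c)=a(u)$. Since $\tau(c)\le a(c)$, the pair $(u,a(u))$ follows from $(c,a(c))$. A node can be selected only by its parent, so the selections split $O$ into vertical paths. The first pebble climbs these paths one after another, in $|O|$ moves.

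While the first pebble rests on $(p,a(p))$, including the initial case $p=\rho$, the second pebble descends each heavy path whose head is a child of $p$. It visits $(u,b(u))$ for the nodes $u$ of that path. These are valid moves, because along the path $b$ is nondecreasing, is at least $a(p)$, and is at least $\tau$. In total there are $2|O|$ moves, and $(u,b(u))$ is visited for every $u\in O$.

\myparab{Owners.} For $v\in V$, let $s(v)$ be the first time $t$ with $v\in R_t(A\cup O)$. By (F3) we can choose an \emph{owner} $o(v)\in O\cup\{\rho\}$ with $\tau(o(v))\le s(v)$ and $v\in N_{s(v)}(o(v))$. A node $v$ counted by $g_t(O)$ has $s(v)\le t$ and $o(v)\ne\rho$. If $e(o(v))\le t$, it is also counted by $\near_t(O)$. Therefore
\begin{equation}\label{eq:far}
g_t(O)-\near_t(O)\le\bigl|\{v:s(v)\le t<e(o(v))\}\bigr|.
\end{equation}

\myparab{Pieces.} We define subsets of $O$ called \emph{pieces}. Each has a \emph{window} of times, which may be empty, and an \emph{anchor}.
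\begin{itemize}
\item For each $u\in O$ there is a \emph{node piece} $\{u\}$, with window $[\alpha(u),e(u))$ and anchor $u$.
\item For each head $c$ with parent $p\ne\rho$ there is a \emph{subtree piece}, namely the subtree rooted at $c$, with window $[\alpha(p),\alpha(c))$ and anchor $p$.
\end{itemize}
Let $c_1,\dots,c_j$ be the heads on the path from $\rho$ to $u$. Then $1=\alpha(c_1)\le\dots\le\alpha(c_j)=\alpha(u)\le e(u)$, and the parent of $c_i$ lies on the heavy path of $c_{i-1}$ for $i\ge2$. So the windows of the pieces that contain $u$ partition $[1,e(u))$.

For a piece $U$ let $n_U(t)=|\{v:o(v)\in U,\ s(v)\le t\}|$. The pieces whose windows contain $t$ are disjoint, and their values $n_U(t)$ add up to the right side of \eqref{eq:far}. By \eqref{eq:fresh}, none of the nodes that they count lies in $H_t$.

\myparab{The clusters.} Fix a piece $U$ with window $J$ and anchor $p$. Let $t_1$ be the first time in $J$ with $n_U(t_1)>0$. Let $t_{k+1}$ be the first time in $J$ with $n_U(t_{k+1})\ge4n_U(t_k)$, for as long as such times exist. We create one cluster $(p,t_k,Y)$ for each $t_k$. Its interval consists of the times of $J$ from $t_k$ up to, but excluding, $t_{k+1}$; the last interval runs to the end of $J$. We have $t_k\ge\alpha(p)$, and $n_U(t_k)>0$ implies $t_k\ge\tau(p)$. Hence $t_k\ge b(p)$, and the cluster hangs from the skeleton.

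For a node piece take $Y=\{p\}$. For a subtree piece, let $m_u(t)$ count the nodes $v$ with $s(v)\le t$ whose owner is in the subtree rooted at $u$. Call $u\in U$ \emph{growing} at step $k$ if $m_u(t_k)>0$ and either $k=1$ or $m_u(t_k)\ge2m_u(t_{k-1})$. The top node of $U$ is always growing. Let $Y$ consist of $p$ and those $u\in U$ for which the whole path from $u$ to the top of $U$ is growing. A growing node has $\tau(u)\le t_k$, so $G_{t_k}[Y]$ is connected. In both cases $Y\subseteq O$, and we put
\[
Z=\{v:o(v)\in Y\cap U,\ s(v)\le t_k\}\subseteq N_{t_k}(Y).
\]

For a node piece, or for $k=1$, we have $|Z|=n_U(t_k)$. Otherwise, the nodes counted by $n_U(t_k)$ that are missing from $Z$ have owners in the subtrees of the topmost nodes that are not growing. These subtrees are disjoint, so at most $2n_U(t_{k-1})\le n_U(t_k)/2$ nodes are missing. Thus $|Z|\ge n_U(t_k)/2\ge n_U(t)/8$ for every $t$ in the interval of the cluster. Together with \eqref{eq:far}, this proves property~2.

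\myparab{Total size.} A node piece has at most $L$ clusters. Now fix $u\in O$ and count the steps of subtree pieces at which $u$ is growing. At most $L$ of them are first steps. For the others, the intervals $(t_{k-1},t_k]$ are pairwise disjoint, even across different pieces, because the windows are disjoint. Over each of them the nondecreasing function $m_u\le n$ at least doubles and ends positive. So there are at most $L$ of these as well. Finally, $|Y|\le2|Y\cap U|$ for a subtree piece. The total size is at most $BL+2\cdot2BL=5BL$.
\end{proof}

\subsubsection{Two search tools}

For additive prizes, a single cluster can be approximated within a constant factor. The following lemma is proved in Appendix~\ref{apx:cluster}.

\begin{lemma}[One cluster]\label{lem:cluster}
Given $p,s,k$ and nonnegative integer prizes $\pi$ on $V$, one can find in time polynomial in $n$ and $\pi(V)$ a cluster $(p,s,Y)$ with $|Y|\le4k$ such that $\pi(N_s(Y))\ge\pi(N_s(Y^*))/8$ for every cluster $(p,s,Y^*)$ with $|Y^*|\le k$.
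\end{lemma}

To assemble many clusters along a skeleton we use history search. A \emph{rule} over a finite alphabet declares the empty word legal and lists, for each legal word, the letters that extend it to a legal word. For words $\omega,\omega'$ of equal length, let $\ex(\omega,\omega')$ be that length minus the length of their longest common prefix.

\begin{lemma}[Belgi and Nutov {\cite[Lemma~6]{BN}}]\label{lem:history}
Let $N\ge2$ be a power of two. In time polynomial in $N$, the alphabet size and the time to evaluate the rule, one can deterministically construct a graph of states, in layers $0,\dots,N$, with these properties.
\begin{enumerate}
\item Each state in layer $i$ stores a legal word of length $i$. The initial state stores the empty word.
\item A state in layer $i<N$ that stores $\omega$ has exactly one transition for each legal next letter $\sigma$, and no others. It leads to a state in layer $i+1$ whose word $\omega'$ ends in $\sigma$.
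\item Along every path from the initial state, the quantities $1+\ex(\omega\sigma,\omega')$ sum to at most $\Lambda N$, where $\Lambda=O(\log N)$ is known.
\end{enumerate}
\end{lemma}

\subsubsection{Why the search works}

\begin{proof}[Proof of Lemma~\ref{lem:weighted}]
The function $S\mapsto\val(\near(S))$ is monotone and submodular. Choosing $B$ nodes greedily gives at least half of its maximum over sets of size $B$~\cite{NWF}. If the greedy set satisfies (i), return it. Otherwise
\begin{equation}\label{eq:nearsmall}
\val(\near(O))\le W/8\qquad\text{whenever }|O|\le B.
\end{equation}
Let $N$ be the power of two in $[2B,4B)$, round the $\Lambda$ of Lemma~\ref{lem:history} up to an integer, and put
\[
\delta=\frac{W}{128\,(2\Lambda N+45BL)} .
\]
After multiplying all weights by the denominator, we may assume that $\delta$ is a positive integer.

\myparab{Tokens.} For $t\in T$ and $v\notin H_t$, put $c_t=w_t/D_t$ tokens on $(v,t)$. A \emph{claim vector} $z$ records the number $z_{v,t}\le c_t$ of tokens taken from each such pair. Write $z_t=\sum_vz_{v,t}$ and $|z|=\sum_tz_t$. Time $t$ is \emph{open} if $z_t<w_t$.

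A \emph{purchase} with parameters $p\in V$, $s,h\in[n]$ and $k\in[B]$ acts on $z$ as follows. If $t\ge s$ and $t$ is open, the pair $(v,t)$ \emph{offers}
\[
\min\{c_t-z_{v,t},\ \lceil w_t/h\rceil\}
\]
tokens. Other pairs offer none. Let $\pi(v)$ be the total offer of the pairs with node $v$. Let $\pi'(v)=\pi(v)$ if $\pi(v)\ge k\delta/h$, and $\pi'(v)=0$ otherwise. Apply Lemma~\ref{lem:cluster} to $p,s,k,\pi'$ to obtain $Y$. Let $Z$ consist of the $h$ nodes of $N_s(Y)$ with the largest $\pi'$, or of all its nodes if there are fewer. The purchase \emph{succeeds} if $\pi(Z)\ge k\delta$. It then lists exactly $k\delta$ of the tokens offered by $Z$. All ties are broken in a fixed way.

\begin{claim}\label{clm:success}
The purchase succeeds if there are a cluster $(p,s,Y^*)$ with $|Y^*|\le k$ and a set $Z^*\subseteq N_s(Y^*)$ with $|Z^*|\le h$ and $\pi(Z^*)\ge9k\delta$.
\end{claim}

Indeed, $\pi'(Z^*)\ge8k\delta$, so $\pi'(N_s(Y))\ge k\delta$. The set $Z$ either contains all nodes of $N_s(Y)$ with positive $\pi'$, or consists of $h$ such nodes. In both cases $\pi(Z)\ge k\delta$.

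\myparab{The rule.} The algorithm maintains a schedule $P$ and a claim vector, initially empty and zero. Given these, we define a rule as follows. A letter is a tuple $(\chi,j,p,s,k,h,i)$. Here $\chi$ is a position, $j\in\{0,\dots,2B\}$ is a move counter, $p,s,k,h$ are purchase parameters, and $i\in[k]$. The alphabet has polynomial size. A \emph{run} consists of $k$ letters that differ only in $i$, with $i=1,\dots,k$ in order. A legal word is a sequence of runs, of which the last may be incomplete.

After a letter with $i<k$, the next letter of its run is legal, and no other letter is. Now consider a word that ends with a complete run, with position $\chi_0$ and counter $j_0$. For the empty word, take the initial position and $j_0=0$. The letter $(\chi,j,p,s,k,h,1)$ may come next if:
\begin{itemize}
\item $j\ge j_0$, and $\chi$ can be reached from $\chi_0$ in at most $j-j_0$ moves;
\item $\chi$ has a pebble on $(p,b)$ for some $b\le s$; and
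\item the purchase $(p,s,k,h)$ succeeds on the claim vector of the word so far.
\end{itemize}
The empty word has the algorithm's current claim vector. Each letter of a run claims the next $\delta$ tokens listed by the purchase of that run. So the claim vector of a legal word is determined by the word, and it can be computed in time polynomial in $n$ and $W$.

\myparab{The algorithm.} While $|z|<W/256$, build the graph of Lemma~\ref{lem:history}. If layer $N$ is empty, report (iii). Otherwise take a word stored in layer $N$ and adopt its claim vector. Join its successive positions by shortest sequences of moves, which gives a skeleton with at most $2B$ moves. Add to $P$ the pairs visited by this skeleton, and the pairs $Y\times\{s\}$ of all purchases in the word, including the last one. Then $P$ is still a schedule. The values $k$ of the runs sum to at most $N+B$, so $P$ grows by $O(B)$ pairs.

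Each iteration claims $N\delta$ tokens. Hence there are $O(\Lambda+L)=O(L)$ iterations, and $|P|=O(BL)$.

Suppose that the loop ends with $|z|\ge W/256$. Tokens are taken from $(v,t)$ only if $v\in C_t(P)$, so $z_t\le c_t\cov_t(P)$. A purchase takes tokens at time $t$ only if $t$ is open when the purchase begins, and it takes at most $h\lceil w_t/h\rceil\le w_t+n\le2w_t$ of them. So $z_t\le3w_t$. It follows that $\val(\cov(P))\ge|z|/3\ge W/768$, which is (ii).

\myparab{Layer $N$ is reached.} It remains to justify the report (iii). Suppose that $|O|\le B$ and $\val(g(O))>W/4$. We show that layer $N$ is nonempty in every iteration.

Apply Lemma~\ref{lem:structure} to $O$, and let $n_t=\sum_{q:\,t\in I_q}|Z_q|$. By \eqref{eq:nearsmall} and the subadditivity of $\val$, we have $\val(g(O)-\near(O))\ge W/8$. Hence $\val((n_t)_t)\ge W/64$. Put $\xi_t=D_t/\max\{D_t,n_t\}$. For a claim vector $z$ and a set $Q$ of cluster indices, define
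\[
\Phi(z,Q)=\sum_{t\in T}\max\Bigl\{0,\ \xi_t\sum_{q\in Q:\,t\in I_q}\ \sum_{v\in Z_q}(c_t-z_{v,t})\ -\ z_t\Bigr\}.
\]
This potential has three properties.
\begin{enumerate}[label=(P\arabic*)]
\item Claiming a token does not raise $\Phi$, and lowers it by at most $2$. This holds because $\xi_t\le1$ and the sets $Z_q$ with $t\in I_q$ are disjoint.
\item If $Q$ contains all the indices, then $\Phi(0,Q)=\val((n_t)_t)\ge W/64$. By (P1), $\Phi(z,Q)>W/128$ whenever $|z|<W/256$.
\item Deleting $q$ from $Q$ lowers $\Phi$ by at most $\pi(Z_q)$, where $\pi$ is computed from $z$ with $s=s_q$ and $h=|Z_q|$.
\end{enumerate}
To see (P3), note that $\xi_tn_tc_t\le w_t$. A time that is not open therefore contributes zero both before and after the deletion. For an open $t\in I_q$ and $v\in Z_q$, the term $\xi_t(c_t-z_{v,t})$ is at most $c_t-z_{v,t}$, and it is also at most $w_t/n_t\le w_t/h$. So it is at most the offer of $(v,t)$.

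We now trace a path from the initial state. Let cluster $q$ hang from the position $\chi_q$ that the skeleton of Lemma~\ref{lem:structure} reaches after $j_q$ moves. Order the clusters by $j_q$, and let $Q$ initially contain all of them. Repeat the following until layer $N$ is reached or $Q$ is empty. Let $q$ be the first index in $Q$, and compute $\pi$ as in (P3) from the claim vector of the stored word.
\begin{itemize}
\item If $\pi(Z_q)<9|Y_q|\delta$, delete $q$ from $Q$.
\item Otherwise keep $q$ in $Q$, and follow the transitions labeled $(\chi_q,j_q,p_q,s_q,|Y_q|,|Z_q|,i)$ for $i=1,\dots,|Y_q|$, stopping if layer $N$ is reached.
\end{itemize}
These transitions exist. A transition may change the stored word, but the new word ends in the letter just chosen. So when a run is about to begin, the stored word is empty or ends with a complete run whose position and counter come from the skeleton at or before move $j_q$. The first letter of the new run is then legal by Claim~\ref{clm:success}. Each later letter is legal because the stored word ends in its predecessor.

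Evaluate $\Phi$ on the claim vector of the stored word. Consider a transition from $\omega$ to $\omega'$ labeled $\sigma$. We can obtain $\omega'$ from $\omega$ by appending $\sigma$, removing the last $\ex(\omega\sigma,\omega')$ letters, and appending that many new ones. Removing letters only returns tokens. By (P1), $\Phi$ drops by at most $2\delta(1+\ex(\omega\sigma,\omega'))$. All the transitions together thus cost at most $2\delta\Lambda N$. By (P3), all the deletions together cost at most $9\delta\sum_q|Y_q|\le45\delta BL$. The total drop is at most
\[
\delta\,(2\Lambda N+45BL)=W/128 .
\]
By (P2), $\Phi$ stays positive. Since $\Phi(z,\emptyset)=0$, the set $Q$ never becomes empty, and the path reaches layer $N$.
\end{proof}

\subsection{Thinning the schedules}\label{sec:thin}

We cut each schedule into parts that can be bought separately. A \emph{rectangle} $q$ consists of an interval of times $I_q$, a \emph{height} $h_q\in[n]$, and a nonempty set $S_q\subseteq V$. It is \emph{present} at the times of $I_q$. The next lemma is proved in Appendix~\ref{apx:rect}.

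\begin{lemma}[Rectangles]\label{lem:rect}
From a schedule $P$ one can compute in polynomial time a list of rectangles, with $S_q\subseteq V(P)\cup\{\rho\}$ and $\sum_q|S_q|=O(|P|L^2)$, such that for every $t$:
\begin{enumerate}
\item the rectangles present at $t$ have total height at least $\cov_t(P)/2$;
\item every family $Q$ of these rectangles, all present at $t$, satisfies $g_t(\bigcup_{q\in Q}S_q)\ge\sum_{q\in Q}h_q$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Say that $P_i$ \emph{serves} $t$ if $\cov_t(P_i)\ge d_t$. We will partition $T'$ into groups, each with a \emph{repair set} of nodes, so that:
\begin{enumerate}[label=(G\arabic*)]
\item if $P_i$ serves some time of a group, then $g_t(V(P_i))\ge d_t/16$ for every $t$ in the group;
\item the repair set has gain at least $d_t/16$ at every $t$ in its group;
\item the sizes of all the repair sets sum to $O(\kappa L^6)$.
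\end{enumerate}
This suffices. Weight each group by the size of its repair set, and say that a schedule \emph{hits} a group if it serves one of its times. Each group is hit by at least $\phi m$ schedules. By averaging, some schedule hits at least a $\phi$ fraction of the weight of the groups not yet hit. After $O(\log L)$ such choices, the remaining weight is at most $\kappa$. Return the nodes of the chosen schedules together with the repair sets of the remaining groups.

\myparab{Prices.} Apply Lemma~\ref{lem:rect} to each $P_i$. Let $\Gamma=O(\kappa L^3)$ be the sum of $|S_q|$ over the rectangles of all the schedules. Let $\Delta_t$ be the integer power of two in $(d_t/4,d_t/2]$. It takes $O(L)$ values. We treat the times with each value $\Delta$ separately.

The \emph{capped height} of $q$ is $\bar h_q=\min\{h_q,\Delta\}$. Its \emph{price} $\lambda_q$ is the integer power of two with
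\[
\lambda_q\bar h_q\le|S_q|<2\lambda_q\bar h_q .
\]
There are $O(L)$ possible prices. If $P_i$ serves $t$, its rectangles present at $t$ have total capped height at least $\Delta$. Let $\lambda(i,t)$ be the least price $\lambda$ such that those with price at most $\lambda$ have total capped height at least $\Delta/2$. Among the schedules that serve $t$, let $P_{i(t)}$ minimize $\lambda(i,t)$, and let $\lambda(t)$ be the minimum. Then:
\begin{enumerate}[label=(\Alph*)]
\item in every schedule that serves $t$, the rectangles present at $t$ with price at least $\lambda(t)$ have total capped height at least $\Delta/2$;
\item in $P_{i(t)}$, the rectangles present at $t$ with price at most $\lambda(t)$ have total capped height at least $\Delta/2$.
\end{enumerate}

\myparab{Groups.} Fix $\Delta$ and a value $\lambda$ that occurs as $\lambda(t)$. By (A), $\lambda\Delta/2\le\Gamma$. Consider the rectangles of all schedules with price at least $\lambda$. Give the gap between consecutive times $t$ and $t+1$ of $[n]$ a \emph{load}, equal to the total capped height of those of them that are present at exactly one of the two times. The loads sum to at most $2\Gamma/\lambda$.

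Scan the gaps from left to right. Cut at a gap when the load accumulated since the last cut, including this gap, reaches $\Delta/4$. This divides $[n]$ into intervals that we call \emph{cells}. The gaps inside a cell have total load less than $\Delta/4$, and the number of cells is at most
\[
1+\frac{8\Gamma}{\lambda\Delta}\le\frac{10\Gamma}{\lambda\Delta}.
\]
A \emph{group} consists of the times of $T'$ that share the values $\Delta_t=\Delta$, $\lambda(t)=\lambda$ and $i(t)=i$, and lie in the same cell.

Suppose that a schedule serves a time $t_0$ of the group, and let $t$ be any time of the group. Of its rectangles given by (A) at $t_0$, those absent at $t$ contribute to the load of a gap inside the cell. So those still present have total capped height at least $\Delta/4\ge d_t/16$. Lemma~\ref{lem:rect} now gives (G1).

\myparab{Repair sets.} For a group with parameters $\Delta,\lambda,i$, select two families of rectangles of $P_i$. The first consists of all those whose first or last time lies in the cell. For the second, consider those with price at most $\lambda$ that are present throughout the cell. Take them one at a time until their total capped height reaches $\Delta/2$ or none is left. The repair set is the union of the sets $S_q$ over both families.

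A rectangle present at a time of the cell either has an end in the cell or is present throughout it. By (B), at each time of the group the selected rectangles that are present have total height at least $\Delta/2$. Lemma~\ref{lem:rect} gives (G2).

Finally, fix $\Delta,\lambda,i$ and sum over the cells. The first families contribute at most $2\Gamma$ nodes. Each second family has total capped height at most $3\Delta/2$, and so contributes at most $3\lambda\Delta$ nodes. Together the second families contribute at most $30\Gamma$. There are $O(L^3)$ triples $(\Delta,\lambda,i)$, which proves (G3).
\end{proof}

\begin{small}
\begin{thebibliography}{99}
\bibitem{BP} N.~Bansal and K.~Pruhs. The geometry of scheduling. \emph{SIAM J. Comput.}, 43(5), 2014.
\bibitem{BN} A.~Belgi and Z.~Nutov. Group Steiner tree and directed submodular orienteering. Preprint, arXiv:2612.31745, 2026.
\bibitem{BCK} A.~Blum, S.~Chawla, D.~R. Karger, T.~Lane, A.~Meyerson, and M.~Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. \emph{SIAM J. Comput.}, 37(2), 2007.
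\bibitem{CFLP} R.~D. Carr, L.~K. Fleischer, V.~J. Leung, and C.~A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In \emph{SODA}, 2000.
\bibitem{CNS} M.~Charikar, J.~Naor, and B.~Schieber. Resource optimization in QoS multicast routing of real-time multimedia. \emph{IEEE/ACM Trans. Netw.}, 12(2), 2004.
\bibitem{EHK} H.~Efsandiari, M.~Hajiaghayi, J.~K\"onemann, H.~Mahini, D.~Malec, and L.~Sanit\`a. Approximate deadline-scheduling with precedence constraints. arXiv:1507.00748, 2015.
\bibitem{GL} S.~Goldberg and Z.~Liu. The diffusion of networking technologies. In \emph{SODA}, 2013. Full version: arXiv:1202.2928.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{IW} M.~Imase and B.~M. Waxman. Dynamic Steiner tree problem. \emph{SIAM J. Discrete Math.}, 4(3), 1991.
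\bibitem{KPS} S.~Khuller, M.~Purohit, and K.~K. Sarpatwar. Analyzing the optimal neighborhood: algorithms for budgeted and partial connected dominating set problems. In \emph{SODA}, 2014.
\bibitem{KSS} J.~K\"onemann, S.~Sadeghian, and L.~Sanit\`a. Better approximation algorithms for technology diffusion. In \emph{ESA}, 2013.
\bibitem{Lov} L.~Lov\'asz. On the ratio of optimal integral and fractional covers. \emph{Discrete Math.}, 13, 1975.
\bibitem{NWF} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Program.}, 14, 1978.
\bibitem{ST} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. Syst. Sci.}, 26(3), 1983.
\bibitem{Var} K.~Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In \emph{STOC}, 2010.
\end{thebibliography}
\end{small}

\appendix

\section{Reaching the heavy pairs (proof of Lemma~\ref{lem:heavy})}\label{apx:heavy}

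In this appendix $A=\emptyset$, and $\mathrm{dist}_t$ denotes distance in $G_t$. We first solve a set cover problem. We then connect its solution by the greedy method used for online and priority Steiner trees~\cite{IW,CNS}.

\myparab{Covering.} Call $(v,t)$ \emph{heavy} if $y_{v,t}\ge1/2$ and $v\notin H_t$; pairs with $v\in H_t$ need no seeds. For a heavy pair let $K_{v,t}=\{u\notin F_t:v\in N_t(u)\}$. Every path from $\rho$ to $v$ has a node outside $F_t$, and the last such node is in $K_{v,t}$. Hence $x(K_{v,t})\ge1/2$. So $2x$ is a fractional hitting set for these at most $n^2$ sets, and the greedy algorithm finds a hitting set $Q$ of size $O(BL)$~\cite{Lov}. For $q\in Q$, let $(v_q,t_q)$ be a heavy pair with $q\in K_{v_q,t_q}$ and with $t_q$ as small as possible.

\myparab{Connecting.} Process $Q$ in nondecreasing order of $t_q$. Join $q$ by a shortest path of $G_{t_q}$ to the nearest node among $\rho$ and the earlier members of $Q$. Let $l_q$ be the length of this path. Let $A_0$ be the set of nodes other than $\rho$ on all these paths, so that $|A_0|\le\sum_ql_q$. By induction and (F1), $q$ is in the component of $\rho$ in $G_t[A_0\cup\{\rho\}]$ for all $t\ge t_q$. By (F3), $v\in R_t(A_0)$ for every heavy pair.

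\myparab{Cost.} Fix $k\ge1$ and consider $q$ with $l_q>2k+2$. Since $\mathrm{dist}_{t_q}(v_q,q)\le1$, we have $\mathrm{dist}_{t_q}(v_q,\rho)>k$. For $1\le i\le k$ define
\[
K_q^i=\{u\notin F_{t_q}:\mathrm{dist}_{t_q}(v_q,u)=i\}.
\]
On any path of $G$ from $v_q$ to $\rho$, the two ends and the interior nodes outside $F_{t_q}$ form a path of $G_{t_q}$. One of these interior nodes is at distance exactly $i$ from $v_q$. So $K_q^i$ meets every such path, and $x(K_q^i)\ge1/2$.

The sets $K_q^i$, over all these $q$ and $i$, are pairwise disjoint. This is clear for a single $q$. If $q'$ precedes $q$ and their sets met, then (F1) would give $\mathrm{dist}_{t_q}(q,q')\le2k+2<l_q$, which is impossible. Hence at most $2B/k$ members of $Q$ have $l_q>2k+2$. Therefore
\[
\sum_{q\in Q}l_q\ \le\ 4|Q|+2\sum_{k=1}^n\bigl|\{q:l_q>2k+2\}\bigr|\ \le\ 4|Q|+\sum_{k=1}^n\frac{4B}{k}\ =\ O(BL).
\]
This proves the lemma.\qed

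\section{Missing proofs for Section~\ref{sec:round}}\label{apx:missing}

\subsection{Proof of Lemma~\ref{lem:cluster} (One cluster)}\label{apx:cluster}

We use the rooted orienteering algorithm of Blum et al.~\cite{BCK}. Its input is an undirected graph with nonnegative integer node profits, a start node and a length bound. In time polynomial in the size of the graph and the total profit, it returns a walk from the start node, within the bound, whose distinct nodes carry at least a quarter of the maximum possible profit. To turn coverage into additive profits we use the greedy labeling of Khuller, Purohit and Sarpatwar~\cite{KPS}.

List all nodes greedily, each time choosing an unlisted node $g$ for which the part of $N_s(g)$ not yet covered has the largest prize. Call this part $E_g$, and give $g$ the profit $\pi(E_g)$. The sets $E_g$ are disjoint and cover $V$.

Fix a cluster $(p,s,Y^*)$ with $|Y^*|\le k$. Scan the list. Whenever $E_g$ meets $N_s(u)$ for some unmatched $u\in Y^*$, match $g$ with one such $u$. Let $X$ be the set of matched nodes $g$, so $|X|\le k$.

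Consider $u\in Y^*$. Every node of $N_s(u)$ that is covered while $u$ is unmatched lies in $E_g$ for some $g\in X$. If $u$ is never matched, this accounts for all of $N_s(u)$. If $u$ is matched with $g$, the part of $N_s(u)$ still uncovered just before $g$ has prize at most $\pi(E_g)$, by the greedy choice. Hence
\[
\pi(N_s(Y^*))\le2\sum_{g\in X}\pi(E_g).
\]
By (F2), each $g\in X$ is equal or adjacent in $G_s$ to its partner. So $Y^*\cup X$ is connected in $G_s$ and has at most $2k$ nodes. A walk from $p$ with at most $4k-2$ edges visits all of it.

Run the orienteering algorithm in $G_s$ with this length bound, and let $Y$ be the node set of the resulting walk. Then $|Y|\le4k$ and
\[
\pi(N_s(Y))\ge\sum_{g\in Y}\pi(E_g)\ge\frac14\sum_{g\in X}\pi(E_g)\ge\frac18\,\pi(N_s(Y^*)),
\]
as required.\qed

\subsection{Proof of Lemma~\ref{lem:rect} (Rectangles)}\label{apx:rect}

Let $S=V(P)\setminus\{\rho\}$. If $S$ is empty, the coverage is zero and we return no rectangles. Otherwise take the tree of $S$ from Section~\ref{sec:tree}.

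For each $v\in\bigcup_{(u,s)\in P}N_s(u)$, choose a pair $(o(v),s(v))\in P$ with $v\in N_{s(v)}(o(v))$ and with $s(v)$ as small as possible. Then
\[
C_t(P)=\{v:s(v)\le t\}\setminus H_t .
\]
Nodes with $o(v)=\rho$ never belong to this set, and we ignore them. Since $P$ is a schedule, $\tau(o(v))\le s(v)$. We divide $C_t(P)$ into parts. Each part is defined on an interval of times, changes monotonically on it, and has its own set of seeds.

\myparab{Owners adjacent to the root.} For each $(u,s)\in P$ with $u\ne\rho$, and for $t\ge\max\{s,e(u)\}$, take the part
\[
\{v:(o(v),s(v))=(u,s)\}\setminus H_t .
\]
It shrinks as $t$ grows, and it lies in $R_t(A\cup\{u\})$. Its seed set is $\{u\}$. These parts partition the set of $v\in C_t(P)$ with $e(o(v))\le t$.

\myparab{Other owners.} Write down the $2|S|+1$ node visits of an Euler tour of the tree from $\rho$. Pad the sequence with copies of $\rho$ until its length is a power of two. A \emph{segment} is a dyadic interval of this sequence. The nodes visited in a segment $\sigma$ form a subtree $K_\sigma$ with at most $|\sigma|$ nodes. Let $e(\sigma)$ be the minimum of $e$ over $K_\sigma$. For the whole sequence this minimum is $1$.

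Let $\sigma$ be any other segment, and let $\sigma^+$ be the segment of twice its length that contains it. For $t\in[e(\sigma^+),e(\sigma))$, take the part
\[
\{v:s(v)\le t\text{ and the first visit to $o(v)$ is in }\sigma\}.
\]
It grows with $t$, and it avoids $H_t$ by \eqref{eq:fresh}. For a fixed $u\in S$, the intervals $[e(\sigma^+),e(\sigma))$ of the segments containing its first visit partition $[1,e(u))$. So these parts partition the set of $v\in C_t(P)$ with $e(o(v))>t$.

The seed set of this part is $K_{\sigma^+}$. To check that it reaches the part, take $u'\in K_{\sigma^+}$ with $e(u')\le t$. Then $u'$ is $\rho$ or is adjacent to $\rho$ in $G_t$, and $\tau(u')\le t$. For $v$ in the part we also have $\tau(o(v))\le t$. The tree path from $u'$ to $o(v)$ lies in $K_{\sigma^+}$. Each of its nodes is one of the two ends or an ancestor of one, and so has $\tau\le t$. It is therefore a path of $G_t$, and $v\in R_t(A\cup K_{\sigma^+})$ by (F3).

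\myparab{From parts to rectangles.} For each part and each integer $j\ge0$, the times at which the part has size in $[2^j,2^{j+1})$ form an interval. If this interval is nonempty, make it a rectangle with height $2^j$ and with the seed set of the part.

At each time $t$ the parts partition $C_t(P)$, and each nonempty part has exactly one rectangle present. Its height is between half the size of the part and the full size, and its seed set alone reaches the whole part. This proves both properties.

Each part gives at most $L$ rectangles. There are $O(L)$ segment lengths, so the seed sets of all the parts have total size at most $|P|+\sum_\sigma2|\sigma|=O(|P|L)$. Hence $\sum_q|S_q|=O(|P|L^2)$.\qed

\end{document}
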